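\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathrm{EE}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PC}{P_{\rm C}}\newcommand{\PT}{P_{\rm T}}
\newcommand{\pc}{p_{\rm C}}\newcommand{\pt}{p_{\rm T}}
\newcommand{\OPT}{\mathrm{OPT}}\newcommand{\Val}{\mathrm{Val}}

\begin{document}
\title{The Exact Worst-Case Energy Efficiency of Totally Distributed Transmission in MIMO Interference Channels with Bounded Cross Gains}
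\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the asynchronous distributed energy-efficient (ADEE) algorithm of Pan \emph{et al.}, each link of a multi-input multi-output (MIMO) interference channel maximizes its own energy efficiency (EE) from its direct channel and the interference it measures. We determine how far any algorithm with this information can improve on it in the worst case. Interference is treated as noise, all links have circuit power $\PC$ and power budget $\PT$, and the cross gains into each receiver sum to at most a known number $b$. The largest fraction of the optimal sum-EE that can be guaranteed on all such networks, of every size, is exactly $1/(1+b\PT)$ if $b\PT^2\le\PC$, and $(1+\PC/\PT)/(1+\sqrt{b\PC})^2$ otherwise. The converse uses large acyclic networks. It allows unlimited memory, shared randomness, time sharing, signaling through the interference, and $o(K)$ bits from a coordinator that knows the whole $K$-link network. The Nash equilibria of the game behind ADEE guarantee exactly $1/(1+b\PT)$. They are therefore worst-case optimal if and only if $b\PT^2\le\PC$, and otherwise become optimal when the budget is lowered to $\sqrt{\PC/b}$. These worst cases arise at low signal-to-noise ratio. For direct channels with a common rank and equal nonzero singular values, we also find both guarantees under any lower bound on the direct gains. When all channels are multiples of one matrix, we find the exact worst-case tradeoff between spectral efficiency and power.
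\end{abstract}

\section{Introduction}

Energy efficiency (EE), the amount of information delivered per unit of energy, is a basic design goal for wireless networks. When several multi-input multi-output (MIMO) links share a band, maximizing their sum-EE calls for knowledge of all cross channels. Ad hoc and sensor networks often have no node that could gather this knowledge.

Pan \emph{et al.} \cite{Pan} proposed a \emph{totally distributed} alternative, the asynchronous distributed energy-efficient (ADEE) algorithm. Each transmitter learns its direct channel and its interference-plus-noise covariance from its own receiver, and maximizes its own EE. The fixed points are the Nash equilibria (NEs) of a noncooperative game. In the simulations of \cite{Pan}, ADEE nearly matches a coordinated algorithm when the power budget is small and falls behind when it is large. The authors ascribe the gap to the selfishness of the links.

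There is a second possible cause. A link measures the interference that it receives, but not the interference that it creates, so even a cooperative link may not know when to back off. In this paper we separate the two causes in the worst case. We compute exactly what the best totally distributed algorithm can guarantee, and exactly what the NEs guarantee.

\subsection{Related Work}

EE games on interference channels are studied in \cite{Miao,Stupia,Pan,Thiran}, following work on rate games such as \cite{Scutari}. The main theorems in this line concern the existence and uniqueness of an NE and convergence to it. They do not limit what other algorithms can do with the same measurements.

Such limits are not obvious, because interference can carry messages. Larrousse \emph{et al.} \cite{Larrousse} encode channel information in power levels. Zhang \emph{et al.} \cite{ZhangPD} use received-power measurements alone to give every transmitter global channel knowledge, after which any utility can be optimized. A converse has to allow for these schemes.

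The closest earlier converses that we know use other information models. Papadimitriou and Yannakakis \cite{PY} study the worst-case ratio between local and centralized decisions in linear programs. Aggarwal \emph{et al.} \cite{Aggarwal} determine the analogous ratio for the sum capacity of several topologies, when nodes know the connectivity and the gains within a few hops. Zhang \emph{et al.} \cite{ZhangPartial} characterize the average utilities achievable from partial observations of a random channel state with a given distribution. Halld\'orsson and Tonoyan \cite{HT} study the loss in schedule length when each power depends only on the link's own length. In our model the cross channels are fixed and arbitrary within a bound, and the links may probe them for as long as they wish.

Three ideas in our converse have precedents. Concealing which nodes will harm later ones is the standard adversary for online independent sets \cite{HIMT}. Alon \emph{et al.} \cite{Alon} showed that an acyclic digraph can be almost as bad for directed cuts as a complete symmetric one. Mikkelsen \cite{Mikkelsen} used information inequalities to show that sublinear advice does not help in many online problems. Our additions are a network on which the gain over symmetric operation telescopes, and a sharp inequality that handles the fractional objective under time sharing.

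\subsection{Contributions}

Throughout, interference is treated as noise, the links have a common circuit power $\PC$ and budget $\PT$, and guarantees are taken over networks of every size $K$ with a known bound on the cross gains.

\begin{enumerate}
\item We construct acyclic networks on which almost all links could be free of interference at once. On them, no totally distributed algorithm does asymptotically better per link than the best common power in the \emph{symmetric} system that \cite[Sec.~V-B]{Pan} introduces as a simplifying example. Side information of $o(K)$ bits does not change this.
\item We give a matching algorithm. This determines the optimal guarantee for arbitrary direct channels. It also determines it, under any lower bound on the direct gains, for direct channels with $r$ equal nonzero singular values.
\item For both classes we find the exact guarantee of the NEs, and the exact budget below which it is optimal. Above that budget, the whole worst-case cost of selfishness is removed by a power cap.
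\item When all channels are multiples of one arbitrary matrix, we determine the pairs of spectral efficiency (SE) and transmit power that can be guaranteed.
\end{enumerate}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:converse} gives the construction and the converse, and Section~\ref{sec:alg} the matching algorithm. Section~\ref{sec:perf} treats the NEs and the SE--EE tradeoff. Section~\ref{sec:num} evaluates the formulas and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

Notations: Boldface capitals are matrices. The symbols $(\cdot)^H$, $\tr$, $\|\cdot\|_2$ and $\succeq$ denote conjugate transpose, trace, spectral norm and the semidefinite order. Rates are in nats. We write $\varphi(s)=(1+s)\ln(1+s)-s$. This function is convex and strictly increasing on $[0,\infty)$ with $\varphi(0)=0$, so $n\varphi(p/n)$ is nonincreasing in $n>0$.

\section{System Model and Problem Formulation}\label{sec:model}

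We use the model of \cite{Pan}. There are $K$ links, each with $M$ transmit and $N$ receive antennas, where $M$ and $N$ are arbitrary and fixed. The channel from transmitter $j$ to receiver $k$ is $\bH_{jk}\in\mathbb{C}^{N\times M}$, and the noise covariance is $\bI$. Link $k$ chooses $\bQ_k\in\mathcal W=\{\bQ\succeq\mathbf 0:\tr\bQ\le\PT\}$. Its interference-plus-noise covariance, SE and EE are
\begin{equation}
\bR_k=\bI+\sum_{j\ne k}\bH_{jk}\bQ_j\bH_{jk}^H,\quad
C_k=\ln\det(\bI+\bH_{kk}^H\bR_k^{-1}\bH_{kk}\bQ_k),\quad
\EE_k=\frac{C_k}{\PC+\tr\bQ_k},
\end{equation}
with $0<\PC,\PT<\infty$. Let $\OPT$ be the maximum of $\sum_k\EE_k$ over $\mathcal W^K$. Let $\EE_k^0$ be the largest EE of link $k$ when the others are silent. Then $\OPT\le\sum_k\EE_k^0$.

For $a,b,g>0$, $1\le r\le\min\{M,N\}$ and $\bH\neq\mathbf 0$, we consider three classes of networks.
\begin{itemize}
\item $\mathcal N(b)$ contains all networks with $\bH_{kk}\ne\mathbf 0$ and $\sum_{j\ne k}\|\bH_{jk}\|_2^2\le b$ for every $k$.
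\item $\mathcal N_r(g,b)\subset\mathcal N(b)$ requires $\bH_{kk}=\sqrt{d_k}\,\bU_k\bV_k^H$, where $d_k\ge g$ and $\bU_k,\bV_k$ have $r$ orthonormal columns. If either end of the links has a single antenna, this just says that the direct gains are at least $g$.
\item $\mathcal P(\bH,a)$ requires $\bH_{kk}=\bH$ and $\bH_{jk}=\alpha_{jk}\bH$, with $\sum_{j\ne k}|\alpha_{jk}|^2\le a$ for every $k$. The symmetric system of \cite{Pan} is the case $|\alpha_{jk}|^2=a/(K-1)$.
\end{itemize}

\begin{definition}\label{def:alg}
A \emph{$B$-bit algorithm} runs in slots $t=0,1,\dots$. All links know $K$, $\PC$, $\PT$ and the class, and share a random seed $\Omega$ that is independent of the network. They also receive a message $Z$, which is any function of the network and $\Omega$ with at most $2^B$ values. Link $k$ chooses $\bQ_k(t)\in\mathcal W$ as a measurable function of these data, of $k$ and $t$, of its incoming channels $\bH_{1k},\dots,\bH_{Kk}$, and of the past received terms $\bH_{jk}\bQ_j(t')\bH_{jk}^H$ for all $j$ and $t'<t$. The algorithm is \emph{totally distributed} if $B=0$.
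\end{definition}

This grants more information than ADEE uses, which only strengthens a converse. It includes ADEE under any fixed schedule of updates and delays. It also includes every interactive exchange of messages with at most $2^B$ possible transcripts, since $Z$ can be the transcript.

For a finite nonempty set $\mathcal T$ of slots, let
\begin{equation}
\EE_k(\mathcal T)=\frac{\sum_{t\in\mathcal T}C_k(t)}{\sum_{t\in\mathcal T}(\PC+\tr\bQ_k(t))}.
\end{equation}
For each $K$, the designer fixes the windows $\mathcal T_1,\mathcal T_2,\dots$ on which the algorithm is judged. The choice $\mathcal T_n=\{n\}$ measures the steady state and makes learning free. The choice $\mathcal T_n=\{0,\dots,n\}$ gives credit for time sharing.

\begin{definition}
The \emph{value} of an algorithm on a network is $\Val=\E_\Omega\liminf_n\sum_k\EE_k(\mathcal T_n)$. Its \emph{guarantee} on a class is the infimum of $\Val/\OPT$ over all networks of all sizes in the class. The \emph{equilibrium guarantee} $\rho_{\rm NE}$ is the infimum of $\sum_k\EE_k/\OPT$ over these networks and all their NEs.
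\end{definition}

Here an NE is a profile in which each $\bQ_k$ maximizes $\EE_k$ over $\mathcal W$ given the others. One always exists \cite[Thm.~1]{Pan}. Our statements about ADEE concern its equilibria, and do not assume that they are unique.

\section{Limits of Totally Distributed Algorithms}\label{sec:converse}

\subsection{The Symmetric Benchmark}

For the class $\mathcal N_r(g,b)$ we use the per-stream quantities $\pc=\PC/r$ and $\pt=\PT/r$. Define
\begin{equation}\label{eq:v}
v(p)=\frac{1}{\pc+p}\ln\Big(1+\frac{gp}{1+bp}\Big),\qquad
e_0=\max_{0\le p\le\pt}\frac{\ln(1+gp)}{\pc+p}.
\end{equation}
Thus $v(p)$ is the EE of a link in the symmetric system when every stream has power $p$, and $e_0$ is the best EE without interference. The numerator of $v$ is strictly concave and bounded. Hence $v$ increases strictly up to a point $p_0>0$ and then decreases strictly. Put
\begin{equation}
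p^\star=\min\{\pt,p_0\},\qquad \rho_r^\star=v(p^\star)/e_0 .
\end{equation}
For the class $\mathcal N(b)$, put $P^\star=\min\{\PT,\sqrt{\PC/b}\}$. This maximizes $P/((\PC+P)(1+bP))$ on $[0,\PT]$. Define
\begin{equation}\label{eq:rho}
\rho^\star=\frac{P^\star}{(\PC+P^\star)(1+bP^\star)}\cdot\frac{\PC+\PT}{\PT}
=\begin{cases}\dfrac{1}{1+b\PT},& b\PT^2\le\PC,\\[2ex]
\dfrac{1+\PC/\PT}{(1+\sqrt{b\PC})^2},& b\PT^2>\PC.\end{cases}
\end{equation}

The symmetric system does not by itself give these bounds, since its optimum also suffers from interference. We need networks that are as hard for a distributed algorithm, but on which a central controller can remove the interference at almost no cost.

\subsection{Networks with Hidden Interferers}

Fix $\bH$ and $a$, assume $K\ge8(B+1)$, and set
\begin{equation}\label{eq:delta}
\delta=\big((B+1)/K\big)^{1/3}\le 1/2 .
\end{equation}
Let $\xi_1,\dots,\xi_K\in\{0,1\}$ be independent with $\Pr(\xi_k=1)=\delta$. We call link $k$ an \emph{interferer} if $\xi_k=1$. Define, for $j\neq k$,
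\begin{equation}\label{eq:net}
\bH_{kk}=\bH,\qquad \bH_{jk}=\sqrt{a\,w_{jk}}\,\bH,\qquad
w_{jk}=\begin{cases}\delta\xi_j\prod_{j<i<k}(1-\delta\xi_i),&j<k,\\0,&j>k.\end{cases}
\end{equation}
Since $\sum_{j<k}w_{jk}=1-\prod_{i<k}(1-\delta\xi_i)\le1$, this acyclic network lies in $\mathcal P(\bH,a)$. Silencing the interferers frees all other links from interference. With $\bS_k(t)=\sum_{j<k}w_{jk}\bQ_j(t)\in\mathcal W$, we have
\begin{equation}\label{eq:rec}
\bR_k(t)=\bI+a\bH\bS_k(t)\bH^H,\qquad
\bS_{k+1}(t)=\bS_k(t)+\delta\xi_k\big(\bQ_k(t)-\bS_k(t)\big).
\end{equation}

A link may learn everything about its predecessors, but its measurements never tell it whether it is an interferer. So $\bS_k$ is a moving average of a random sample of the earlier choices. If links transmit strongly where $\bS_k$ is small, they raise it for their successors. The next lemma shows that this cancels the advantage on average.

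\begin{lemma}\label{lem:sym}
Let $\Psi$ be a real function and $\bG$ a Hermitian-matrix function, both continuous on $\mathcal W$. Suppose that for some $L$, all $\bS,\bQ\in\mathcal W$ and all $\eta\in[0,1]$,
\begin{gather}
0\le\Psi(\bS)\le L,\qquad |\tr[\bG(\bS)(\bQ-\bS)]|\le L,\label{eq:h1}\\
\Psi(\bS+\eta(\bQ-\bS))-\Psi(\bS)\ge\eta\tr[\bG(\bS)(\bQ-\bS)]-L\eta^2.\label{eq:h2}
\end{gather}
Then every $B$-bit algorithm on the random network \eqref{eq:net} satisfies, in every slot $t$,
\begin{equation}
\frac1K\sum_{k=1}^K\E\tr\big[\bG(\bS_k(t))(\bQ_k(t)-\bS_k(t))\big]\le4L\delta .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:sym}.\end{IEEEproof}

\subsection{The Converse}

To apply Lemma~\ref{lem:sym}, we must bound the EE by its symmetric value plus a term of the form above. This is not a routine tangent bound. The EE is not concave, and links with different average powers can favor different slots.

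\begin{lemma}\label{lem:price}
Let $u$ be concave and continuously differentiable on $[0,\infty)$, with $u(0)=0$ and $u'>0$. Put
\[
v^\star=\max_{0\le p\le\pt}\frac{u(p/(1+bp))}{\pc+p}.
\]
There is a $\lambda>0$ such that the function $\ell(m)=\min\{\lambda/m,\,u'(0)/\pc\}$, with $\ell(0)=u'(0)/\pc$, has the following property. For all $n\geq1$ and all $p_i,m_i\ge0$ with $\bar p=\frac1n\sum_{i=1}^np_i\le\pt$,
\begin{equation}\label{eq:price}
\frac{\frac1n\sum_i u\big(p_i/(1+bm_i)\big)}{\pc+\bar p}\le v^\star+\frac1n\sum_i\ell(m_i)(p_i-m_i).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:price}.\end{IEEEproof}

\begin{theorem}\label{thm:conv}
Let $K\ge8(B+1)$, with $\delta$ as in \eqref{eq:delta}. For every $B$-bit algorithm,
\begin{enumerate}
\item some acyclic $K$-link network in $\mathcal N_r(g,b)$ has $\Val\le(\rho_r^\star+c\,\delta)\,\OPT$;
\item some acyclic $K$-link network in $\mathcal N(b)$ has $\Val\le(\rho^\star+c\,\delta)\,\OPT$.
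\end{enumerate}
The constant $c$ depends only on $\PC$, $\PT$ and the parameters of the class.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

\emph{Remark 1 - Role of one-way interference:} The networks \eqref{eq:net} give a victim no path on which to signal to its interferers. This is why the theorem is consistent with \cite{ZhangPD}. It makes no claim about classes that contain only strongly connected networks.

\section{A Worst-Case Optimal Algorithm}\label{sec:alg}

The converse is met by lowering the power budget. Algorithm~\ref{alg:cap} needs only the parameters of the class and the feedback that ADEE already uses.

\begin{algorithm}
\caption{Capped transmission at link $k$}\label{alg:cap}
\begin{algorithmic}[1]
\STATE Set $P_{\rm cap}=P^\star$ for $\mathcal N(b)$, or $P_{\rm cap}=rp^\star$ for $\mathcal N_r(g,b)$.
\STATE For $\mathcal N(b)$, find $\bQ_k^0\in\mathcal W$ attaining $\EE_k^0$ and use $\bQ_k=\min\{1,P_{\rm cap}/\tr\bQ_k^0\}\,\bQ_k^0$.\\
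For $\mathcal N_r(g,b)$, use $\bQ_k=p\bV_k\bV_k^H$, where $p$ maximizes $\ln(1+d_kp/(1+bp^\star))/(\pc+p)$ on $[0,p^\star]$.
\STATE Optionally, run ADEE with $P_{\rm cap}$ in place of $\PT$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ach}
After Step~2, and also at every NE of the game with budget $P_{\rm cap}$, each link has $\EE_k\ge\rho^\star\EE_k^0$ on $\mathcal N(b)$ and $\EE_k\ge\rho_r^\star\EE_k^0$ on $\mathcal N_r(g,b)$. Here $\EE_k^0$ refers to the original budget $\PT$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

Combining this with $\OPT\le\sum_k\EE_k^0$ and letting $K\to\infty$ in Theorem~\ref{thm:conv} gives the main result.

\begin{corollary}\label{cor:main}
The best guarantee of a totally distributed algorithm is exactly $\rho^\star$ on $\mathcal N(b)$ and exactly $\rho_r^\star$ on $\mathcal N_r(g,b)$. The same holds for $B$-bit algorithms with $B=o(K)$.
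\end{corollary}

\emph{Remark 2 - Value of the measurements:} Step~2 never looks at the interference. Measuring it can help on a particular network, but no amount of measuring and learning improves the worst case.

The condition $B=o(K)$ cannot be relaxed to $B=O(K)$.

\begin{proposition}
For every $\rho<1$, some $B$-bit algorithm with $B=O(K)$ has guarantee at least $\rho$ on $\mathcal N(b)$.
\end{proposition}
\begin{IEEEproof}
Let $0<\varepsilon<1$ and $\zeta=\varepsilon\PT/(2M)$. Fix a finite subset of $\mathcal W$ that is $\zeta$-dense in spectral norm. For an optimal profile $(\bQ_k)$, let $Z$ name, for each $k$, a point $\bQ_k'$ of this subset within $\zeta$ of $(1-\varepsilon)\bQ_k+\zeta\bI\in\mathcal W$. Then $(1-\varepsilon)\bQ_k\preceq\bQ_k'\preceq\bQ_k+2\zeta\bI$. Hence $\bR_k'\preceq(1+\varepsilon b\PT)\bR_k$ and $\tr\bQ_k'\le\tr\bQ_k+\varepsilon\PT$. By concavity of the rate, each link keeps at least the fraction $(1-\varepsilon)/((1+\varepsilon b\PT)(1+\varepsilon\PT/\PC))$ of its EE. This tends to $1$ as $\varepsilon\to0$.
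\end{IEEEproof}

As in Definition~\ref{def:alg}, this counts the bits sent to the links, and not the cost of collecting the channels.

\section{Performance Analysis}\label{sec:perf}

\subsection{When the ADEE Equilibria Are Optimal}

Let $n(p)=(1+bp)/g$. Both $n(p)$ and $p/n(p)$ increase with $p$, so $n(p)\varphi(p/n(p))$ increases strictly from $0$ to $\infty$. Define $\hat p$ and $p_{\rm NE}$ by
\begin{equation}\label{eq:phat}
n(\hat p)\,\varphi\big(\hat p/n(\hat p)\big)=\pc,\qquad p_{\rm NE}=\min\{\pt,\hat p\}.
\end{equation}
This is the per-stream power at the symmetric NE of the symmetric system.

\begin{theorem}\label{thm:ne}
On $\mathcal N(b)$, $\rho_{\rm NE}=1/(1+b\PT)$. On $\mathcal N_r(g,b)$, $\rho_{\rm NE}=v(p_{\rm NE})/e_0$. Both values are approached on acyclic networks with a unique NE.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ne}.\end{IEEEproof}

On $\mathcal N_r(g,b)$ the worst-case loss thus splits into two factors. The factor $e_0/v(p^\star)$ is due to missing information, and the factor $v(p^\star)/v(p_{\rm NE})$ is due to selfishness.

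\begin{corollary}\label{cor:iff}
The equilibrium guarantee equals the best totally distributed guarantee if and only if $b\PT^2\le\PC$ on $\mathcal N(b)$, and if and only if $\PT\le rp_0$ on $\mathcal N_r(g,b)$. On the latter class, if $b\to\infty$ with $g,r,\PC$ fixed and $\PT\ge r\hat p$, the cap improves the guarantee by the factor $(2+o(1))\,b/g$.
\end{corollary}
\begin{IEEEproof}
The middle expression in \eqref{eq:rho} equals $1/(1+b\PT)$ when $P^\star$ is replaced by $\PT$, and $P^\star$ is its unique maximizer. This proves the first claim.

Equation \eqref{eq:phat} gives $v(\hat p)=1/(n(\hat p)+\hat p)$. The numerator of $v$ has derivative $v(\hat p)/(1+b\hat p)<v(\hat p)$ at $\hat p$, so $v'(\hat p)<0$ and $p_0<\hat p$. If $\pt\le p_0$, then $p^\star=p_{\rm NE}$. Otherwise $p_{\rm NE}>p_0=p^\star$, and $v(p_{\rm NE})<v(p^\star)$.

As $b\to\infty$, the bounds $v(b^{-1/2})\le v(p_0)\le g/(b\pc)$ give $v(p_0)\sim g/(b\pc)$. Put $s=\hat p/n(\hat p)\le g/b$. Then $\pc=\hat p\,\varphi(s)/s\sim\hat ps/2$. Hence $\hat p\to\infty$, $s\sim g/b$ and $\hat p\sim2b\pc/g$, so $v(\hat p)\sim g^2/(2b^2\pc)$.
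\end{IEEEproof}

Selfish links answer interference with more power. With a large budget their guarantee therefore decays as $b^{-2}$, while the optimal one decays as $b^{-1}$.

\subsection{Tradeoff between Spectral and Energy Efficiency}

On $\mathcal P(\bH,a)$ the construction gives the whole tradeoff, with no restriction on the singular values of $\bH$. Define
\begin{equation}
F(\bQ)=\ln\frac{\det(\bI+(1+a)\bH\bQ\bH^H)}{\det(\bI+a\bH\bQ\bH^H)},\qquad
F^\star(P)=\max_{\bQ\succeq\mathbf 0,\ \tr\bQ\le P}F(\bQ).
\end{equation}
Here $F$ is the per-link SE of the symmetric system. Let $\bar C_n$ and $\bar P_n$ be the expected averages of $C_k(t)$ and $\tr\bQ_k(t)$ over all $k$ and all $t\in\mathcal T_n$. An algorithm \emph{guarantees} $(s,P)$ if $\liminf_n\bar C_n\ge s$ and $\limsup_n\bar P_n\le P$ on every network of the class.

\begin{theorem}\label{thm:se}
Let $0\le P\le\PT$. If $s\le F^\star(P)$, a totally distributed algorithm guarantees $(s,P)$ on $\mathcal P(\bH,a)$. If $s>F^\star(P)$, no $B$-bit algorithm with $B=o(K)$ does.
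\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:se}.\end{IEEEproof}

Along this boundary, the ratio of total rate to total consumed power is $F^\star(P)/(\PC+P)$.

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates the formulas for $r=1$, $g=1.25\,\mathrm{mW}^{-1}$, $\PC=200$\,mW and $\PT=1$\,W. These are rounded versions of the noise-normalized path gain and the powers in the simulations of \cite{Pan}. The entries are worst-case guarantees, not averages over fading.

\begin{table}[h]
\centering
\caption{Guarantees on $\mathcal N_1(g,b)$}\label{tab}
\begin{tabular}{c|cc|cc}
\hline\hline
$b/g$ & $p^\star$ (mW) & $\rho_1^\star$ & $p_{\rm NE}$ (mW) & $\rho_{\rm NE}$\\
\hline
0.01 & 43 & 0.885 & 68 & 0.862\\
0.1 & 23 & 0.574 & 126 & 0.432\\
1 & 11 & 0.187 & 518 & 0.058\\
10 & 3.9 & 0.028 & 1000 & 0.005\\
\hline\hline
\end{tabular}
\end{table}

At $b/g=0.01$, most of the loss at equilibrium is unavoidable. At $b/g=1$, the cap more than triples the guarantee, yet no totally distributed algorithm can guarantee a fifth of the optimum.

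\section{Conclusion}\label{sec:con}

We have determined the best worst-case sum-EE of totally distributed transmission on MIMO interference channels with a known bound $b$ on the cross gains. If $b\PT^2\le\PC$, the guarantee of the ADEE equilibria cannot be improved. Otherwise a power cap improves it as far as any totally distributed algorithm can, and $o(K)$ further bits of information add nothing. The exact guarantee for direct channels with prescribed unequal singular values remains open, as does the best exponent in the error term of Theorem~\ref{thm:conv}.

\appendices

\section{Proof of Lemma \ref{lem:sym}}\label{app:sym}

Let $\mathcal F_k$ be the $\sigma$-field generated by $\Omega,Z,\xi_1,\dots,\xi_{k-1}$. The incoming channels of link $k$ depend only on $\xi_1,\dots,\xi_{k-1}$, and vanish for $j>k$. By induction on $k$, all $\bQ_k(t)$ and $\bS_k(t)$ are $\mathcal F_k$-measurable. Fix $t$, omit it, and put
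\[
D_k=\tr[\bG(\bS_k)(\bQ_k-\bS_k)],\qquad f_k=\Pr(\xi_k=1\mid\mathcal F_k).
\]

Define $\bS_{K+1}$ by \eqref{eq:rec}. By \eqref{eq:h2}, $\Psi(\bS_{k+1})-\Psi(\bS_k)\ge\xi_k(\delta D_k-L\delta^2)$. The left sides sum to at most $L$. Taking expectations and using $\E[\xi_kD_k]=\E[f_kD_k]$ gives
\begin{equation}\label{eq:tele}
\sum_k\E[f_kD_k]\le L/\delta+L\delta^2K .
\end{equation}

Next we replace $f_k$ by $\delta$. Let $\mathrm{kl}$ be the binary relative entropy and $I$ the mutual information. Since $\Omega,\xi_1,\dots,\xi_K$ are independent, the chain rule gives
\[
\sum_k\E\,\mathrm{kl}(f_k\|\delta)=I(\xi_1,\dots,\xi_K;Z\mid\Omega)\le B\ln2\le B .
\]
Relative entropy dominates squared Hellinger distance, so $(\sqrt{f_k}-\sqrt\delta)^2\le\mathrm{kl}(f_k\|\delta)$. Also $\E(\sqrt{f_k}+\sqrt\delta)^2\le2\E f_k+2\delta=4\delta$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:adv}
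\sum_k\E|f_k-\delta|\le2\sqrt{\delta KB}.
\end{equation}
From $|D_k|\le L$, \eqref{eq:tele}, \eqref{eq:adv} and $\delta^3K=B+1$, we obtain
\[
\delta\sum_k\E D_k\le L/\delta+L\delta^2K+2L\sqrt{\delta KB}\le4L\delta^2K .
\]
Dividing by $\delta K$ proves the lemma.

\section{Proof of Lemma \ref{lem:price}}\label{app:price}

Let $q\in(0,\pt]$ attain $v^\star$, and put
\[
\theta=\frac1{1+bq},\qquad\beta=u'(\theta q),\qquad\sigma=\frac q{\pc+q},\qquad\lambda=\frac{\beta\theta^2bq^2}{\pc+q}.
\]
Optimality of $q$ gives $\beta\theta^2\ge v^\star$, with equality if $q<\pt$. Hence
\begin{equation}\label{eq:foc}
\beta\theta^2(p-q)\le v^\star(p-q)\qquad\text{for } p\le\pt .
\end{equation}
Concavity gives $u(\theta q)\ge\beta\theta q$, that is, $v^\star\ge\beta\theta\sigma$. It follows that
\begin{equation}\label{eq:two}
\sigma\le\theta,\qquad\lambda=\beta\theta\sigma(1-\theta)\le v^\star .
\end{equation}

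\subsection{An Inequality in Two Variables}

We claim that for $0<p\le\pt$ and $z>0$,
\begin{equation}\label{eq:key}
u\Big(\frac{pz}{z+bp}\Big)\le(\pc+p)\big(v^\star+\lambda(z-1)\big).
\end{equation}
Put $x=p/q$ and $\Gamma=(x-z)^2/(z+bqx)$. Clearing denominators verifies the identity
\[
\frac{pz}{z+bp}-\theta q=\theta^2(p-q)+\theta^2bq^2\,(z-1-\Gamma).
\]
The tangent bound for $u$ at $\theta q$, together with \eqref{eq:foc}, then gives
\[
u\Big(\frac{pz}{z+bp}\Big)\le(\pc+p)v^\star+\lambda(\pc+q)(z-1-\Gamma).
\]
Since $\pc+p=(\pc+q)(1+\sigma(x-1))$, it suffices to prove $\Gamma\ge\sigma(1-x)(z-1)$.

This is clear unless $1$ lies strictly between $x$ and $z$. In that case let $h=\max\{x,z\}>1$ and $l=\min\{x,z\}<1$. Then $h-l\ge h-1$ and $h-l\ge h(1-l)$, so
\[
(x-z)^2\ge h(h-1)(1-l)=h(1-x)(z-1).
\]
By \eqref{eq:two}, $z+bqx\le h/\theta\le h/\sigma$. This proves the bound on $\Gamma$, and hence \eqref{eq:key}.

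\subsection{Averaging}

Let $\mathcal I=\{i:m_i\ge\lambda/\ell(0)\}$. For $i\notin\mathcal I$, we have $\ell(m_i)=u'(0)/\pc$, and so
\begin{equation}\label{eq:quiet}
\frac{u(p_i/(1+bm_i))}{\pc+\bar p}\le\ell(m_i)p_i .
\end{equation}
For the remaining indices, put $p=\frac1n\sum_{\mathcal I}p_i\le\bar p$ and $z=\frac1n\sum_{\mathcal I}p_i/m_i$. Suppose that $p>0$. Apply Jensen's inequality to the concave function $y\mapsto y/(y+b)$, at the points $1/m_i$ with weights $p_i/(np)$. This gives
\[
\frac1n\sum_{\mathcal I}\frac{p_i}{1+bm_i}\le\frac{pz}{z+bp}.
\]
As $u$ is concave and increasing with $u(0)=0$, \eqref{eq:key} now implies
\begin{equation}\label{eq:loud}
\frac{\frac1n\sum_{\mathcal I}u(p_i/(1+bm_i))}{\pc+\bar p}\le v^\star-\lambda+\lambda z=v^\star-\lambda+\frac1n\sum_{\mathcal I}\ell(m_i)p_i .
\end{equation}
If $p=0$, \eqref{eq:loud} holds by \eqref{eq:two}. Add $1/n$ times \eqref{eq:quiet} for each $i\notin\mathcal I$. Since $\ell(m_i)m_i\le\lambda$ for all $i$, we obtain \eqref{eq:price}.

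\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\subsection{The Class $\mathcal N_r(g,b)$}

Let $\bJ$ be the $N\times M$ matrix with $\bI_r$ in its upper left corner and zeros elsewhere. Use the network \eqref{eq:net} with $\bH=\sqrt g\,\bJ$ and $a=b/g$. It lies in $\mathcal N_r(g,b)$. Take $u(s)=\ln(1+gs)$ in Lemma~\ref{lem:price}, so that $v^\star=v(p^\star)$.

Let $\bX_k(t)$ and $\bY_k(t)$ be the upper left $r\times r$ blocks of $\bQ_k(t)$ and $\bS_k(t)$. Then $C_k(t)=\ln\det(\bI+g(\bI+b\bY_k(t))^{-1}\bX_k(t))$. Fix $k$. In an orthonormal eigenbasis of $\bY_k(t)$, let $m_{t,i}$ be its eigenvalues and $p_{t,i}$ the diagonal entries of $\bX_k(t)$. Hadamard's inequality gives
\[
C_k(t)\le\sum_{i=1}^ru\Big(\frac{p_{t,i}}{1+bm_{t,i}}\Big),\qquad\text{while}\qquad\sum_{i=1}^rp_{t,i}\le\tr\bQ_k(t)\le r\pt .
\]
Applying Lemma~\ref{lem:price} to the $r|\mathcal T|$ pairs $(p_{t,i},m_{t,i})$ of a window $\mathcal T$ gives
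\begin{equation}\label{eq:link}
\EE_k(\mathcal T)\le v^\star+\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\frac1r\tr\big[\ell(\bY_k(t))(\bX_k(t)-\bY_k(t))\big].
\end{equation}

Let $\psi(m)=\int_0^m\ell$. For $\bS,\bQ\in\mathcal W$ with upper left blocks $\bY,\bX$, put $\Psi(\bS)=\frac1r\tr\psi(\bY)$, and let $\bG(\bS)$ be $\frac1r\ell(\bY)$ padded with zeros. Since $0\le\ell\le\ell(0)$, condition \eqref{eq:h1} holds whenever $L\ge\ell(0)\PT$.

The function $\ell$ is Lipschitz with constant $\Lambda=\ell(0)^2/\lambda$, so $\chi(m)=\psi(m)+\Lambda m^2/2$ is convex. Klein's inequality \cite{Carlen} states that $\tr[\chi(\bY')-\chi(\bY)-\chi'(\bY)(\bY'-\bY)]\ge0$ for differentiable convex $\chi$ and Hermitian $\bY,\bY'$ with spectra in its domain. With $\bY'=\bY+\eta(\bX-\bY)$ and $\tr[(\bX-\bY)^2]\le2\PT^2$, it gives \eqref{eq:h2} whenever $L\ge\Lambda\PT^2$.

Thus Lemma~\ref{lem:sym} applies with $L=\max\{\ell(0)\PT,\Lambda\PT^2\}$. With \eqref{eq:link}, it gives $\E\sum_k\EE_k(\mathcal T)\le K(v^\star+4L\delta)$ for every window. By Fatou's lemma,
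\[
\E_\xi\Val\le K(v^\star+4L\delta).
\]
Silencing the interferers shows that $\E_\xi\OPT\ge(1-\delta)Ke_0$. Since $\OPT>0$, some realization of $\xi$ satisfies
\[
\frac{\Val}{\OPT}\le\frac{v^\star+4L\delta}{(1-\delta)e_0}\le\rho_r^\star+\Big(2+\frac{8L}{e_0}\Big)\delta,
\]
where we used $v^\star\le e_0$ and $\delta\le1/2$.

\subsection{The Class $\mathcal N(b)$}

Use the same network with $r=1$ and $g=\delta/\PT$. Bound $\ln(1+gs)$ by $gs$, and apply Lemma~\ref{lem:price} with $u(s)=s$. Now $v^\star=P^\star/((\PC+P^\star)(1+bP^\star))$, and $L$ does not depend on $g$. The argument above gives $\E_\xi\Val\le gK(v^\star+4L\delta)$. Moreover,
\[
e_0\ge\frac{\ln(1+\delta)}{\PC+\PT}\ge\frac{(1-\delta)g\PT}{\PC+\PT}.
\]
Hence some realization satisfies
\[
\frac{\Val}{\OPT}\le\frac{\rho^\star+4L(1+\PC/\PT)\delta}{(1-\delta)^2}\le\rho^\star+c\,\delta .
\]

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

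We show that the matrix of Step~2 meets the stated bound whenever the other links use power at most $P_{\rm cap}$. This also covers the NEs of the capped game, where that matrix is a feasible deviation.

\subsection{The Class $\mathcal N(b)$}

Put $P^0=\tr\bQ_k^0$ and $\kappa=\min\{1,P^\star/P^0\}$. We have $\bR_k\preceq(1+bP^\star)\bI$. By concavity, $C_k$ is at least $\kappa/(1+bP^\star)$ times the interference-free rate of $\bQ_k^0$. Therefore
\[
\frac{\EE_k}{\EE_k^0}\ge\frac1{1+bP^\star}\cdot\frac{\kappa(\PC+P^0)}{\PC+\kappa P^0}.
\]
The second factor is $1$ if $P^0\le P^\star$, and is $\frac{P^\star}{\PC+P^\star}\cdot\frac{\PC+P^0}{P^0}$ otherwise. Since $P^\star,P^0\le\PT$, in both cases it is at least $\frac{P^\star}{\PC+P^\star}\cdot\frac{\PC+\PT}{\PT}$. This gives $\rho^\star$.

\subsection{The Class $\mathcal N_r(g,b)$}

For $q\ge0$ and $0<\tau\le\pt$, define
\[
A(d,q,\tau)=\max_{0\le p\le\tau}\frac{\ln(1+dp/(1+bq))}{\pc+p}.
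\]
Without interference equal allocation is optimal, so $\EE_k^0=A(d_k,0,\pt)$ and $e_0=A(g,0,\pt)$.

\begin{lemma}\label{lem:link}
In a network of $\mathcal N_r(g,b)$, let all links other than $k$ use power at most $rq$. Let $n_1,\dots,n_r$ be the reciprocals of the nonzero eigenvalues of $\bH_{kk}^H\bR_k^{-1}\bH_{kk}$. Then $\sum_in_i\le r(1+bq)/d_k$. If $p$ attains $A(d_k,q,\tau)$, then $\bQ_k=p\bV_k\bV_k^H$ gives $\EE_k/\EE_k^0\ge A(g,q,\tau)/e_0$.
\end{lemma}
\begin{IEEEproof}
By the Schur complement formula, $(\bU_k^H\bR_k^{-1}\bU_k)^{-1}\preceq\bU_k^H\bR_k\bU_k$. The trace of the left side is $d_k\sum_in_i$. The trace of the right side is at most $r+\sum_{j\neq k}\|\bH_{jk}\|_2^2\tr\bQ_j\le r(1+bq)$. This proves the first claim.

The function $\ln(1+p/n)$ is convex and decreasing in $n$. Hence
\[
C_k=\sum_i\ln(1+p/n_i)\ge r\ln\big(1+d_kp/(1+bq)\big),
\]
and $\EE_k\ge A(d_k,q,\tau)$. It remains to show that $A(d,q,\tau)/A(d,0,\pt)$ is nondecreasing in $d$.

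The maximizer in $A(d,q,\tau)$ is unique. By the first-order condition, the value of $dp/(1+bq)$ there is
\[
s(d,q,\tau)=\min\Big\{\frac{d\tau}{1+bq},\ \varphi^{-1}\Big(\frac{d\pc}{1+bq}\Big)\Big\}\le s(d,0,\pt).
\]
The envelope theorem gives $\partial\ln A/\partial\ln d=s/((1+s)\ln(1+s))$, which decreases in $s$. So the numerator of the ratio has at least the logarithmic derivative of the denominator.
\end{IEEEproof}

Taking $q=\tau=p^\star$ and using $A(g,p^\star,p^\star)\ge v(p^\star)$ completes the proof of the theorem.

\section{Proof of Theorem \ref{thm:ne}}\label{app:ne}

\subsection{Lower Bounds}

On $\mathcal N(b)$ we have $\bR_k\preceq(1+b\PT)\bI$. Deviating to $\bQ_k^0$ therefore gives link $k$ at least $\EE_k^0/(1+b\PT)$, and an NE gives it no less.

On $\mathcal N_r(g,b)$, consider an NE and a link with the largest power, say $rq>0$. Its best response maximizes the rate at that power. It is thus a waterfilling allocation $p_i=\max\{\mu-n_i,0\}$, with $n_i$ as in Lemma~\ref{lem:link}. The derivative of the waterfilling rate with respect to the total power is $1/\mu$. Lowering the power cannot raise the EE, so $\PC+rq\ge\mu C_k$. Since $\mu=n_i+p_i$ on the active streams, this gives, with $\nu=\sum_in_i$,
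\[
\PC\ge\sum_in_i\varphi(p_i/n_i)\ge\nu\,\varphi(rq/\nu)\ge r\,n(q)\,\varphi\big(q/n(q)\big).
\]
The second step is Jensen's inequality. The third uses $\nu\le r\,n(q)$ from Lemma~\ref{lem:link}. Hence $q\le\hat p$, and so $q\le p_{\rm NE}$.

Now apply Lemma~\ref{lem:link} with $p_{\rm NE}$ in place of $q$ and with $\tau=\pt$. At the NE, every link has
\[
\EE_k/\EE_k^0\ge A(g,p_{\rm NE},\pt)/e_0\ge v(p_{\rm NE})/e_0 .
\]

\subsection{Matching Examples}

Let $K=m^2$ with $m\ge2$, and let $\bH_{kk}=\sqrt g\,\bJ$. For $2\le k\le m$, link $k$ hears only link $k-1$. Every link $k>m$ hears only link $m$. These cross channels equal $\sqrt b\,\bJ$, and all others vanish.

If the link that is heard uses power $q$ on each of the $r$ streams, the unique best response uses power
\[
T(q)=\min\{\pt,\ n(q)\varphi^{-1}(\pc/n(q))\}
\]
on each stream. Hence the NE is unique. Link $k\le m$ uses $q_k=T(q_{k-1})$, where $q_0=0$. The map $T$ is continuous and nondecreasing, and by \eqref{eq:phat} its only fixed point is $p_{\rm NE}$. Thus $q_m\to p_{\rm NE}$.

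Each of the last $K-m$ links has EE $A(g,q_m,\pt)$. This tends to $A(g,p_{\rm NE},\pt)$, which equals $v(p_{\rm NE})$ because $T(p_{\rm NE})=p_{\rm NE}$. Each of the first $m$ links has EE at most $e_0$, and silencing them shows that $\OPT\ge(K-m)e_0$. Letting $m\to\infty$ gives $\rho_{\rm NE}\le v(p_{\rm NE})/e_0$.

Finally, $\mathcal N_1(g,b)\subset\mathcal N(b)$. As $g\to0$, we have $n(\PT)\varphi(\PT/n(\PT))\le\PT^2/(2n(\PT))\to0$. So $p_{\rm NE}=\PT$ for small $g$, and $v(\PT)/e_0\to1/(1+b\PT)$.

\section{Proof of Theorem \ref{thm:se}}\label{app:se}

Let all links use a matrix $\bQ$ that attains $F^\star(P)$. Then $\bR_k\preceq\bI+a\bH\bQ\bH^H$, so $C_k\ge F^\star(P)$. This proves the first claim.

For the second, use the network \eqref{eq:net}. In each slot,
\[
C_k=\ln\det(\bI+\bH(\bQ_k+a\bS_k)\bH^H)-\ln\det(\bI+a\bH\bS_k\bH^H).
\]
This is concave in $\bQ_k$. Its tangent at $\bQ_k=\bS_k$ gives
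\[
C_k\le F(\bS_k)+\tr[\bG(\bS_k)(\bQ_k-\bS_k)],\qquad\bG(\bS)=\bH^H(\bI+(1+a)\bH\bS\bH^H)^{-1}\bH .
\]
The function $\bG$ is the gradient of $\Psi(\bS)=\frac1{1+a}\ln\det(\bI+(1+a)\bH\bS\bH^H)$. This is nonnegative on the compact convex set $\mathcal W$ and smooth near it, so \eqref{eq:h1} and \eqref{eq:h2} hold for some $L$. They also hold for the pair $\Psi(\bS)=\PT-\tr\bS$, $\bG=-\bI$.

Two applications of Lemma~\ref{lem:sym} give a constant $c$, independent of $K$, $B$ and the slot, such that
\[
\frac1K\sum_k\E C_k\le\frac1K\sum_k\E F(\bS_k)+c\delta,\qquad
\frac1K\sum_k\E\tr\bS_k\le\frac1K\sum_k\E\tr\bQ_k+c\delta .
\]
The function $F$ is concave, being the trace of the concave function $\ln(1+x/(1+ax))$ applied to $\bH\bQ\bH^H$ \cite{Carlen}. Averaging over $\mathcal T_n$ and using Jensen's inequality gives
\[
\E_\xi\bar C_n\le F^\star(\E_\xi\bar P_n+c\delta)+c\delta .
\]
The vector $\xi$ takes finitely many values, and $F^\star$ is continuous and nondecreasing. So an algorithm that guarantees $(s,P)$ has $s\le F^\star(P+c\delta)+c\delta$. If $B=o(K)$, letting $K\to\infty$ gives $s\le F^\star(P)$.

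\begin{thebibliography}{99}
\bibitem{Pan} C. Pan, W. Xu, J. Wang, H. Ren, W. Zhang, N. Huang, and M. Chen, ``Totally distributed energy-efficient transmission in MIMO interference channels,'' arXiv:1503.04030, 2015.
\bibitem{Miao} G. Miao, N. Himayat, G. Y. Li, and S. Talwar, ``Distributed interference-aware energy-efficient power optimization,'' \emph{IEEE Trans. Wireless Commun.}, vol.~10, no.~4, 2011.
\bibitem{Stupia} I. Stupia, L. Sanguinetti, G. Bacci, and L. Vandendorpe, ``Power control in networks with heterogeneous users: A quasi-variational inequality approach,'' arXiv:1308.4840.
\bibitem{Thiran} G. Thiran, I. Stupia, and L. Vandendorpe, ``Energy efficient competitive resource allocation in MIMO networks,'' arXiv:2012.07312.
\bibitem{Scutari} G. Scutari, D. P. Palomar, and S. Barbarossa, ``The MIMO iterative waterfilling algorithm,'' arXiv:0812.2324.
\bibitem{Larrousse} B. Larrousse, S. Lasaulce, and M. Bloch, ``Coordination in distributed networks via coded actions with application to power control,'' arXiv:1501.03685.
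\bibitem{ZhangPD} C. Zhang, V. S. Varma, S. Lasaulce, and R. Visoz, ``Interference coordination via power domain channel estimation,'' arXiv:1707.00513.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, ``Linear programming without the matrix,'' in \emph{Proc. ACM STOC}, 1993.
\bibitem{Aggarwal} V. Aggarwal, A. S. Avestimehr, and A. Sabharwal, ``On achieving local view capacity via maximal independent graph scheduling,'' arXiv:1004.5588.
\bibitem{ZhangPartial} C. Zhang, S. Lasaulce, A. Agrawal, and R. Visoz, ``Distributed power control with partial channel state information: Performance characterization and design,'' arXiv:1907.10153.
\bibitem{HT} M. M. Halld\'orsson and T. Tonoyan, ``The price of local power control in wireless scheduling,'' arXiv:1502.05279.
\bibitem{HIMT} M. M. Halld\'orsson, K. Iwama, S. Miyazaki, and S. Taketomi, ``Online independent sets,'' \emph{Theoret. Comput. Sci.}, vol.~289, 2002.
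\bibitem{Alon} N. Alon, B. Bollob\'as, A. Gy\'arf\'as, J. Lehel, and A. Scott, ``Maximum directed cuts in acyclic digraphs,'' \emph{J. Graph Theory}, vol.~55, 2007.
\bibitem{Mikkelsen} J. W. Mikkelsen, ``Randomization can be as helpful as a glimpse of the future in online computation,'' in \emph{Proc. ICALP}, 2016.
\bibitem{Carlen} E. Carlen, ``Trace inequalities and quantum entropy: An introductory course,'' \emph{Contemp. Math.}, vol.~529, 2010.
\end{thebibliography}
\end{document}
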